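\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\begin{document}

\title{A coin-tossing proof of the upper bound on the\\
`stochastic safety radius'}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolutionary trees are often built from estimated distances between
species, and it is natural to ask how much random error in these estimates
can be tolerated. Gascuel and Steel measured this tolerance by a `limiting
stochastic safety radius', and showed that it is at most 1 for every
reconstruction method. Here, we give a short and elementary proof of their
theorem. We choose a tree by tossing coins, and then generate its noisy
distances by a procedure that never looks at some of the coins. A method
can do no better than guess these. The proof needs no analysis of maximum
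likelihood, no theorem on optimal estimators and no estimate of a normal
tail probability.
\end{abstract}

\section{Introduction}

Many of the methods that biologists use to infer a phylogenetic tree start
from a table of estimated distances between present-day species. These
estimates always contain errors, and once the errors are large compared with
the shortest interior edge of the tree, every method must sometimes fail.
Knowing where this happens provides a benchmark for practical algorithms
such as Neighbor-Joining (NJ).

For worst-case errors the limit was found by Atteson \cite{att}. For
independent normal errors, Gascuel and Steel \cite{gas} introduced the
limiting stochastic safety radius. They showed that a quartet method
achieves the value $1/\sqrt{2}$ and, as their main theorem, that no method
exceeds 1. The stochastic radius has since been studied for five-leaf trees
by Xi et al.\ \cite{xi}, and extended to ultrametrics of matroids by Cox et
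al.\ \cite{cox}, but we know of no other proof of the upper bound. In this
paper, we derive that bound from a single inequality for the normal density,
together with the fact that $k$ unseen fair coins are guessed correctly with
probability $2^{-k}$.

\subsection{Classical safety radius}

Let $T$ be an unrooted binary tree whose leaves are labelled by a set $X$ of
size $n$, and whose edges have positive lengths. Write $d(x,y)$ for the
length of the path between leaves $x$ and $y$, and $w_{\min}$ for the length
of the shortest interior edge. A method has \emph{$l_\infty$ safety radius}
$\rho$ if it returns $T$ whenever every input distance is in error by less
than $\rho\, w_{\min}$. Atteson \cite{att} showed that $\rho$ cannot exceed
$\frac12$. The obstruction is that, with larger errors, two different trees
can give rise to the same input. Our proof exhibits an obstruction of the
same kind for random errors.

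\section{Stochastic safety radius}

The model and definitions below are those of \cite{gas}. In the
\emph{random errors model}, we observe
\[
\delta(x,y)=d(x,y)+\epsilon_{xy}
\]
for each unordered pair of distinct leaves. The errors $\epsilon_{xy}$ are
independent and normal, with mean 0 and variance
\begin{equation}\label{var}
\sigma^2=\frac{c^2}{\log n},
\end{equation}
where $c>0$ and the logarithm is natural. A \emph{distance-based method} is
any (measurable) rule $M$ that assigns to $\delta$ a tree $M(\delta)$ on
$X$. The equation $M(\delta)=T$ refers to leaf-labelled trees, and ignores
edge lengths.

\bigskip

\noindent{\bf Definition [Limiting stochastic safety radius]}
A method $M$ has \emph{limiting stochastic safety radius} (LSSR) $r$ if the
following holds for each $s<r$, each $\eta>0$ and all sufficiently large
$n$: on every binary tree $T$ with $n$ leaves, and for every
$c<s\cdot w_{\min}$, we have $\PP(M(\delta)=T)\geq 1-\eta$.

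\subsection{Relation to earlier arguments}

Gascuel and Steel work with a family of `pronged' trees, which carry many
three-leaf subtrees, each resolved in one of two ways. They factorise the
likelihood on this family, characterise the maximum likelihood estimate by
likelihood ratios, and estimate its accuracy using the asymptotics of the
normal tail. They then pass to arbitrary methods by quoting the theorem that
maximum likelihood has the best average accuracy.

We keep their trees, and their observation that each resolution affects only
two distances. All of the later steps are replaced by a coupling. The device
behind it, splitting off a component that two distributions have in common,
is classical. It is associated with Doeblin in probability theory (see
\cite{lin}), and appears in coding theory as the erasure decomposition of a
channel \cite{ric}. Averaging over independent binary choices is familiar
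from Assouad's lemma \cite{ass}, and lower bounds for sequence data have also
been obtained by randomising a part of the tree that the data fail to reveal
(e.g.\ \cite{mos}). Our contribution is the application of these ideas to the
present problem, and in particular the observation that a uniform component
on one explicit square already gives the constant 1. No result from these
sources is assumed below.

\section{Theoretical Results}

The first assertion of the following theorem is Theorem~1 of \cite{gas}. The
second is an explicit form of it.

\begin{theorem}\label{main}
The LSSR of every distance-based method $M$ is at most 1. Indeed, for any
$c>1$ and $n\geq 9$, there is a binary tree $T$ with $n$ leaves and
$w_{\min}=1$ for which
\[
\PP(M(\delta)=T)\leq n^{-\kappa},
\qquad\mbox{where } \kappa=\frac{(1-1/c)^2}{4\pi}>0 .
\]
\end{theorem}

\begin{proof}
We choose $T$ by tossing coins, and generate $\delta$ without using all of
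them.

\medskip\noindent\emph{Choosing the tree.}
Let $m=\lfloor n/3\rfloor\geq n/4$, and toss independent fair coins
$t_1,\ldots,t_m\in\{+,-\}$. Fix a binary tree with $n-2m$ leaves and unit
edge lengths, and let $v_1,\ldots,v_m$ be $m$ of its leaves. Make $v_i$ the
root of the triplet $(a_i,b_i)b_i'$ if $t_i=+$, and of the triplet
$(a_i,b_i')b_i$ if $t_i=-$, where the brackets enclose the cherry. Give
length 2 to the edge from $v_i$ to the non-cherry leaf, and length 1 to the
other three new edges. The resulting tree $T$ has $n$ leaves and
$w_{\min}=1$, and different outcomes of the coins give different trees.

Whichever way $t_i$ falls, the leaves $a_i,b_i,b_i'$ are all at distance 2
from $v_i$, and $d(b_i,b_i')=4$. So the only entries of $\delta$ that $t_i$
affects are
\[
Z_i=\big(\delta(a_i,b_i),\,\delta(a_i,b_i')\big).
\]
This pair has the normal density $f_+$ centred at $(2,4)$ if $t_i=+$, and
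the normal density $f_-$ centred at $(4,2)$ if $t_i=-$.

\medskip\noindent\emph{Generating the distances.}
Since $c>1$, the square $Q=[4-c,\,2+c]^2$ has positive area $4(c-1)^2$. Each
coordinate of a point of $Q$ lies within $c$ of both 2 and 4, so
(\ref{var}) gives
\begin{equation}\label{floor}
f_\pm\;\geq\;\frac{1}{2\pi\sigma^2}
\exp\left(-\frac{c^2+c^2}{2\sigma^2}\right)
=\frac{\log n}{2\pi c^2 n}\qquad\mbox{on } Q.
\end{equation}
In other words, $f_\pm\geq p\,u$, where $u$ is the uniform density on $Q$
and
\[
p=4(c-1)^2\cdot\frac{\log n}{2\pi c^2 n}=\frac{8\kappa\log n}{n}.
\]
Here $p<1$, because $f_\pm$ has some mass outside $Q$. Hence
\begin{equation}\label{mix}
f_\pm=p\,u+(1-p)\,g_\pm
\end{equation}
for some probability densities $g_+$ and $g_-$.

Now declare each coin \emph{hidden} with probability $p$, these choices
being independent of one another and of the tosses. Draw $Z_i$ from $u$ if
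coin $i$ is hidden, and from $g_{t_i}$ otherwise. Draw the remaining entries
of $\delta$ from their normal distributions, which involve no coin, and make
all the draws independently. By (\ref{mix}), the distribution of $\delta$
given $T$ is exactly that of the random errors model.

\medskip\noindent\emph{Guessing the hidden coins.}
The number $K$ of hidden coins is binomial with parameters $m$ and $p$, and
their values were not used in generating $\delta$. Condition on which coins
are hidden, on the values of the other coins, and on $\delta$. Then
$M(\delta)$ is fixed, while $T$ is still uniformly distributed over $2^K$
trees. Therefore
\begin{equation}\label{guess}
\PP(M(\delta)=T)\leq\EE\big[2^{-K}\big]=(1-p/2)^m
\leq e^{-pn/8}=n^{-\kappa}.
\end{equation}
The left-hand side is an average over the $2^m$ possible trees, so at least
one of them satisfies the stated bound.

Finally, suppose that $M$ has LSSR $r>1$. Taking $1<c<s<r$ and
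$\eta=\frac12$ in the definition gives $\frac12\leq n^{-\kappa}$ for all
large $n$, which is false.
\end{proof}

\section{Discussion}

The proof shows where the constant 1 comes from. A triplet can be disguised
when two errors are each large enough to reach the midpoint between 2 and 4,
that is, when they have size about 1. Up to logarithmic factors, two given
errors both have size about $c$ with probability $1/n$, and there are about
$n/3$ triplets in which this can happen.

The square was chosen to keep the calculation short, and the coupling itself
loses nothing. If we take $p\,u=\min(f_+,f_-)$ in (\ref{mix}), then
integrating on each side of the diagonal gives $p=2q$, where
$q=\PP(N(0,1)>\sqrt2/\sigma)$. The term $(1-p/2)^m$ in (\ref{guess}) becomes
$(1-q)^m$, which is the bound derived in \cite{gas} for maximum likelihood on
$m$ triplets.

Since normality enters only through (\ref{floor}), the argument also applies
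when the variance depends on the path length, one of the extensions proposed
in \cite{gas}. Suppose that the errors are independent and normal, with mean
0 and variance $h(d(x,y))/\log n$ for a fixed positive function $h$. With
$\alpha=h(2)$ and $\beta=h(4)$, we have
\[
f_+(x,y)=f_-(y,x)=\frac{\log n}{2\pi\sqrt{\alpha\beta}}\;
n^{-(x-2)^2/(2\alpha)-(y-4)^2/(2\beta)} .
\]
At $x=y=(4\alpha+2\beta)/(\alpha+\beta)$, the exponent of $n$ equals
$-2/(\alpha+\beta)$. If $\alpha+\beta>2$, then by continuity both densities
are at least a constant times $(\log n)/n$ on a fixed small square around
this point. The rest of the proof is unchanged, and gives (\ref{guess}) with
some $\kappa>0$. Correlated errors are not covered by this argument, and we
do not address the question, raised in \cite{gas}, of whether NJ attains the
value 1.

\end{document}
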